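# The Statistical Cost of Infrequent Information Sharing in Decentralized Stochastic Control under a Doeblin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mrani-Zentar and Yüksel showed that, under predictor stability, finite window Q-learning converges to a near optimal policy for teams that share information every $K$ steps. We study how much data any such method needs. We consider finite action and measurement sets, and plants that return to their initial law at each step with probability at least $1-\rho$, where $\rho<1/2$. This implies their Dobrushin condition. Let $A$ be the number of joint actions, $H$ the effective horizon, $L=\min\{K,H\}$ and $\alpha=\log A/\log(1/\rho)$. For a family of $e^d$ models, normalized loss $\epsilon$ is attained with $dL^{1+\alpha}\epsilon^{-2-\alpha}$ steps of interaction with restarts, up to logarithmic factors. For three or more agents with nontrivial action sets, we prove a matching lower bound in the worst case over measurement sets. It holds when $\epsilon$ is at most inverse polylogarithmic, $d$ and $H$ are at least logarithmic, and $H\le L/\epsilon^2$. The same construction shows that periodic sharing does not approximate completely decentralized control at any polynomial rate in $K$ that is uniform over these plants and over discount factors.

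**Keywords:** Decentralized stochastic control, information structures, reinforcement learning, minimax lower bounds.

## I. Introduction and Problem Description

A decentralized control system has memory in two places: the plant and the agents. Predictor stability limits the first. Mrani-Zentar and Yüksel [1] use it to show that finite windows of common information are near optimal under periodic sharing, and that Q-learning over such windows converges. Their convergence result is asymptotic, and their Q-tables are doubly exponential in the sharing period $K$.

Since the plant forgets within a few steps, one might expect a better algorithm to need an amount of data independent of $K$. We show that this is false in general, and we find the correct power of $K$ for a class of plants satisfying their condition.

There are $N$ agents with finite action sets $\mathbb U^i$. Put $\mathbb U=\prod_i\mathbb U^i$ and $A=|\mathbb U|\ge2$. A *model* $M$ consists of a standard Borel state space $\mathbb X$, an initial law $\mu$, a transition kernel $\mathcal T(\cdot|x,\mathbf u)$, channels $Q^i(\cdot|x)$ into finite sets $\mathbb Y^i$, and a measurable cost $c(x,\mathbf u)\in[0,1]$. The measurements $y^i_t$ are conditionally independent given $x_t$. For $\beta\in(0,1)$, the normalized cost of a team policy $\gamma$ is
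$$J_M(\gamma)=(1-\beta)\,E^\gamma\sum_{t\ge0}\beta^tc(x_t,\mathbf u_t).$$

We fix $\rho\in(0,1/2)$ and require the following of every model.

**Assumption I.1.** $\mathcal T(\cdot|x,\mathbf u)\ge(1-\rho)\mu(\cdot)$ for all $x$ and $\mathbf u$.

In the Dobrushin coefficient notation of [1, Section III-B], this gives $(2-\delta(Q))(1-\tilde\delta(\mathcal T))\le2\rho<1$. The predictor stability condition of [1] therefore holds for all channels.

### A. Information structures and the learning problem

Under the *$K$-step periodic information sharing pattern* (KSPISP), agent $i$ chooses $u^i_t$ as a function of $(y^i_{[0,t]},u^i_{[0,t-1]})$ and of all measurements and actions before the time
$$\underline t=K\lfloor t/K\rfloor .$$
The case $K=1$ is one-step delayed sharing. We also allow $K=\infty$, with $\underline t=0$, which is the *completely decentralized information structure* (CDIS). The optimal cost is denoted by $J^*_{M,K}$.

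A *learner* knows a family $\mathcal M$ of models with common measurement sets, and operates an unknown member for $n$ steps. It sees all measurements and costs immediately, chooses all actions, may randomize, and may restart the plant from its initial law. It then outputs a KSPISP policy $\hat\gamma$. It *succeeds* if
$$E\big[J_M(\hat\gamma)-J^*_{M,K}\big]\le\epsilon\qquad\text{for every }M\in\mathcal M.$$

Let $n^*=n^*(d,\epsilon,K,\beta)$ be the least $n$ such that every family with $\log|\mathcal M|\le d$ has a successful learner. Put
$$H=\frac1{1-\beta},\qquad L=\min\{K,H\},\qquad \Lambda=\log\frac L\epsilon,\qquad\alpha=\frac{\log A}{\log(1/\rho)}.$$

### B. Literature review and contributions

Periodic sharing admits a centralized reduction [2], [3]. The paper [1] combines this reduction with finite memory Q-learning [4].

Several finite sample upper bounds are known. Jordan and Kamgarpour treat a single agent with positive kernels [5], and Nash equilibria of potential games with decoupled dynamics [6]. Liu and Zhang [7] obtain quasi-polynomial guarantees for several sharing patterns under an observability condition. Altabaa and Yang [8] give bounds in terms of the information structure. To our knowledge, no earlier work determines the dependence on the sharing period, or shows that this dependence survives one-step mixing.

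The closest sharp result is that of Hu and Wager [9]. They find the minimax rate for single-agent off-policy evaluation under mixing, which corresponds to $\epsilon^{-2-\alpha}$ samples under uniform exploration. Our contribution is the factor $L^{1+\alpha}$, which is caused by decentralization.

We borrow several devices: the combination lock [10], consistency checks between two provers [11], [12], the averaging argument for bandit lower bounds [13], the use of total variance [14], and regenerative splitting [15]. The main new step is Lemma II.3. It shows that a plant which forgets almost immediately can still prevent a team from profitably forgetting.

### C. Statements of main results

Throughout, $C$ and $C_0$ denote positive constants depending only on $\rho$ and $A$. The value of $C$ may change between occurrences.

**Theorem I.2 (Lower bound).** Suppose at least three agents have two or more actions. There is a constant $C_0$ such that, whenever
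$$\Lambda\ge C_0,\qquad\epsilon\le\Lambda^{-15},\qquad\Lambda\le H\le L/\epsilon^2,\tag{1}$$
and $d\ge C_0\Lambda$, we have
$$n^*\ge\Lambda^{-C}\,d\,L^{1+\alpha}\epsilon^{-2-\alpha}.$$
The hard models are finite. Their measurement sets have size polynomial in $d$ and $L/\epsilon$.

Condition (1) holds, for example, when $H=K$ is large and $\epsilon=(\log K)^{-16}$. The upper limit on $H$ prevents the output policy from learning the model while it is deployed. The theorem applies to every method that learns by interaction, including Algorithm 3 of [1].

**Theorem I.3 (Upper bound).** For all $N$, $K$, $\beta$, $d\ge1$ and $\epsilon\le1/8$,
$$n^*\le\Lambda^{C}\,d\,L^{1+\alpha}\epsilon^{-2-\alpha}.$$
Moreover, $(L/\epsilon)^{C\log(2|\mathbb Y|)}$ steps suffice for the family of all models that satisfy Assumption I.1 and have a given joint measurement set $\mathbb Y$. Both learners explore with uniformly random actions. No bound on their computation is claimed.

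For a single agent, all values of $K$ give the same policies, so one may take $L=1$ for every discount factor. As an example, let $\rho=1/8$. Up to logarithmic factors, one agent with eight actions needs at most $d/\epsilon^3$ steps, whereas three agents with two actions each can need $dL^2/\epsilon^3$.

Remark I.1 of [1] motivates the KSPISP as a source of lower bounds for the CDIS. Our construction also limits the quality of those bounds.

**Corollary I.4.** Suppose at least three agents have two or more actions. For every sufficiently large finite $K$ there is a finite model satisfying Assumption I.1 for which, at $\beta=1-1/K$,
$$J^*_{M,\infty}-J^*_{M,K}\ge C^{-1}(\log K)^{-12}.$$

### D. Notation

We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. We write $[n]=\{1,\dots,n\}$ and $E[X;\mathcal E]=E[X1_{\mathcal E}]$. Logarithms are natural, and bits are added modulo two.

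## II. Supporting Results: A Team That Cannot Afford to Restart

In Sections II and III we assume (1), with $C_0$ large, and that Agents 1, 2 and 3 each have at least two actions.

The idea is as follows. Agents 1 and 2 observe random vectors and report coordinates of their running sum. Agent 3 must agree with Agent 1, but occasionally misses a vector. One miss is costly until the next sharing time.

The team would like to restart the sum often. However, the plant sometimes detects a restart and responds by erasing the next vector, so the last restart always carries a risk. Finally, a secret word of $m$ actions lowers the rate of misses by about $\rho^m$. This word is worth about $L\rho^m$, so it must be learned even when $\rho^m$ is as small as about $\epsilon/L$.

### A. The construction

Let $m$ be the largest integer with $\rho^m\ge\Lambda^4\epsilon/L$. Define
$$k=\lceil3\Lambda\rceil,\quad\ell=km,\quad p_0=\frac1{L\Lambda^{10}},\quad\eta=\Big(1-\frac{p_0}\rho\Big)\rho^m,\quad p_1=p_0+\eta .$$
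For the analysis, put $n_1=\lceil H\Lambda\rceil$ and $T=\min\{K,n_1\}\le2L\Lambda$. Then $m\asymp\Lambda$ and $\eta\asymp\Lambda^4\epsilon/L$. By (1), $\eta\le p_0$, and
$$\beta^{n_1}\le\epsilon,\qquad T2^{-k}\le\epsilon,\qquad Tp_1\le4\Lambda^{-9}\le\frac{\rho^3}{8\ell^4}\le\frac12.\tag{2}$$

Fix an integer $D\ge1$. A *key* is a map $s:[D]\to\mathbb U^m\cup\{\bot\}$. It is *full* if it never takes the value $\bot$. Each key defines a model $M_s$.

**Noise.** The following variables are independent of each other and across time:

- an *increment* $a_t$, uniform on $\{0,1\}^k$;
- two *queries* $q^1_t,q^2_t$, uniform on $[\ell]$;
- a *mark* $\xi_t$, which is $0$ with probability $1-1/m$ and otherwise uniform on $[D]$;
- coins $o_t\sim\mathrm{Bernoulli}(p_0/\rho)$ and $r_t\sim\mathrm{Bernoulli}(\rho)$, except that $r_0=0$.

A query is *live* if it is at most $k$, which has probability $1/m$. A time is *quiet* if neither query is live. A time $t\ge1$ is *exposed* if $\xi_t\neq0$ and both $t-1$ and $t$ are quiet.

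A time $t\ge m$ is a *lock time* if $\xi_{t-m}$ and $\xi_t$ are nonzero, all marks between them are zero, and all of $t-m,\dots,t$ are quiet. This has probability
$$\lambda=m^{-2}(1-1/m)^{3m+1}\asymp m^{-2}.$$
A lock time $t$ is a *hit* if $\mathbf u_{[t-m,t-1]}=s(\xi_{t-m})$.

**Faults, audits and mismatches.** For $i\le3$, fix a surjection $u^i\mapsto\bar u^i$ from $\mathbb U^i$ onto $\{0,1\}$. Define three indicators.

- *Fault:* $e_t=1$ if $t$ is exposed and $o_tr_t=1$, or if $t$ is a lock time, is not a hit, and $r_{t-m+1}\cdots r_t=1$.
- *Failed audit:* $\phi_t=1$ if $r_t=1$, the query $q=q^1_t$ is live, and
$$\big[q^2_{t-1}=q\ \text{ and }\ \bar u^1_t\ne\bar u^2_{t-1}+a_t(q)\big]\quad\text{or}\quad\big[q^2_t=q\ \text{ and }\ \bar u^1_t\neq\bar u^2_t\big].$$
- *Mismatch:* $\psi_t=1$ if $q^1_t$ is live and $\bar u^3_t\ne\bar u^1_t$.

The cost is $c_t=(e_t+\phi_t+\psi_t)/3$.

**Measurements.** A *penalty* occurs at time $t\ge1$ if $\phi_{t-1}r_t=1$. Let $b_t$ be the erasure symbol $*$ if a fault or a penalty occurs at $t$, and let $b_t=a_t$ otherwise. The measurements are
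$$y^1_t=(\xi_t,a_t,q^1_t),\qquad y^2_t=(\xi_t,a_t,q^2_t),\qquad y^3_t=(\xi_t,b_t,q^1_t).$$
Any further agent observes $\xi_t$.

**State.** The state consists of $\omega_t=(a_t,q^1_t,q^2_t,\xi_t,o_t)$ and a record. If $r_t=0$, the record is empty. If $r_t=1$, it is the previous record followed by $(\omega_{t-1},\mathbf u_{t-1})$, truncated to its last $m$ entries.

Each rule above refers to past data only when those data are in the record. Hence the measurements are functions of the state, and the cost is a function of the state and action. When $r_t=0$ the state is a fresh draw from the initial law, so Assumption I.1 holds.

**Lemma II.1.** Let $v_t$ be independent uniform variables on $[0,1]$, independent of all other noise. Under any rule for choosing actions, the joint law of measurements, actions and costs is unchanged if the faults are generated by
$$e_t=\begin{cases}1\{v_t\le p_1\}&\text{at a lock time that is not a hit},\\ 1\{v_t\le p_0\}&\text{at any other exposed time},\\0&\text{otherwise.}\end{cases}$$

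**Proof.** Condition on the marks and queries. Audits and penalties use a coin $r_j$ only if $q^1_{j-1}$ or $q^1_j$ is live. Faults use $r_j$ only if $j-1$ and $j$ are both quiet. Distinct exposed times use disjoint sets of coins, since no exposed time lies strictly between $t-m$ and a lock time $t$.

At an exposed time, $o_tr_t=1$ has probability $p_0$. At a lock time, the larger event that $o_tr_t=1$ or $r_{t-m+1}\cdots r_t=1$ has probability $p_1$. These events can therefore be replaced by $\{v_t\le p_0\}$ and $\{v_t\le p_1\}$. ∎

We use this description from now on. The *nominal fault* $e^0_t$ is the value that $e_t$ takes in the absence of a hit. It depends only on the marks, the queries and $v_t$, and
$$e_t\le e^0_t,\qquad P(e_t\ne e^0_t)=\eta\,P(t\text{ is a hit}).\tag{3}$$
Let $\mathcal N_t$ be the event that $e^0_j=1$ for some $j$ with $\underline t<j<t$. Define
$$f_t=\frac13\Big(Ee^0_t+\frac{P(\mathcal N_t)}{2m}\Big),\qquad\bar J_K=(1-\beta)\sum_t\beta^tf_t.$$
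These numbers depend on neither the policy nor the key.

### B. The value of knowing the key

**Lemma II.2.** If $s\equiv\bot$, then $J^*_{M_s,K}\le\bar J_K$. If $s$ is full, then $\bar J_K-J^*_{M_s,K}\gtrsim\Lambda\epsilon$.

**Proof.** Agents 1 and 2 keep a vector $\sigma_t\in\{0,1\}^k$. At the first time $t$ of a period they set $\sigma_t=0$, unless $t>0$ and $q^2_{t-1}$ is live. In that case they set every entry to $\bar u^2_{t-1}+a_t(q^2_{t-1})$, using the data just shared. At all other times they set $\sigma_t=\sigma_{t-1}+a_t$. They answer a live query $q$ with the bit $\sigma_t(q)$.

Agent 3 does the same with $b_t$ in place of $a_t$, reading $*$ as zero. If $s$ is full, each agent without a live query follows its component of the word $s(\xi)$, started at the most recent nonzero mark $\xi$. All remaining actions are arbitrary.

No audit fails under this policy. For a full key every lock time is a hit, and for $s\equiv\bot$ none is. In both cases the faults are independent of the increments.

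If $q^2_{t-1}$ is live, then $t$ is not exposed. So Agent 3 begins every period with the correct vector, and its later error is the sum of the erased increments. Also, no fault occurs at $t$ when $q^1_t$ is live. It follows that
$$3Ec_t=Ee_t+\frac1{2m}P\big(e_j=1\text{ for some }\underline t<j<t\big)\le3f_t.$$
This proves the first claim.

Now let $s$ be full and $m\le t<n_1$. For each $j\ge m$, the event $\{e^0_j=1,\ e_j=0\}$ has probability $\eta\lambda$. Given this event, there is no other nominal fault in $(\underline t,t)$ with probability at least $1-Tp_1\ge1/2$. The resulting events are disjoint for distinct $j\in(\underline t,t)$. Including the saving in $Ee_t$, we obtain
$$3(f_t-Ec_t)\ge\frac{\eta\lambda}{4m}\,\nu_t,\qquad\nu_t=\#\{j\ge m:\underline t\le j\le t\}.$$

On the interval $m\le t<m+\lceil H\rceil$, we have $t<n_1$ and $\beta^t\gtrsim1$, because $m\lesssim H$. On this interval $\nu_t$ consists of at most $\lceil H\rceil/K+2$ runs of the form $1,2,3,\dots$. By convexity its sum is at least $HL/6$. The total saving is therefore $\gtrsim\eta\lambda L/m\asymp\Lambda\epsilon$. ∎

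### C. Without the key, no policy does much better

**Lemma II.3.** For every key, every KSPISP policy and every $t<n_1$,
$$Ec_t\ge f_t-\epsilon-\eta\sum_{j=\underline t}^tP(j\text{ is a hit}).$$

**Proof.** Replace $e_j$ by $e^0_j$ from time $\underline t$ onward, keeping the same noise. The two processes agree through time $t$ unless $e_j\ne e^0_j$ in the original process for some $j\in[\underline t,t]$. By (3), it suffices to prove that the modified process satisfies
$$E(\phi_t+\psi_t)\ge\frac{P(\mathcal N_t)}{2m}-\epsilon.\tag{4}$$

Condition on all noise before $\underline t$, which fixes the common information. Relabel time so that $\underline t=0$, and write $\mathcal N=\mathcal N_t$. The case $t=0$ is trivial, so assume $1\le t<T$. Given all noise other than the $v_j$, the event $\mathcal N$ has probability at most $Tp_1$.

*Step 1: Tables and defects.* For $i=1,2$, define the *table* $\sigma^i_j\in\{0,1\}^k$. Its entry $q$ is the bit that agent $i$ would play at time $j$ if its current query were $q$. The measurements of these two agents do not depend on any action. Hence $\sigma^i_j$ is a function of $(a,\xi)_{[0,j]}$ and $q^i_{[0,j-1]}$ only.

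Define $\sigma^3_t$ in the same way. A live query excludes a fault at $t$, so this table is computed with $b_t=*$ exactly when there is a penalty at $t$. It does not depend on the queries at time $t$.

For $1\le j\le t$, consider two kinds of *defect*:
$$\text{(I)}\quad\sigma^1_j\ne\sigma^2_{j-1}+a_j,\qquad\qquad\text{(II)}\quad\sigma^1_j\ne\sigma^2_j.$$
Order defects by time, with (I) before (II). The *test queries* of (I) are $(q^1_j,q^2_{j-1})$, and those of (II) are $(q^1_j,q^2_j)$.

The tables involved in a defect, and in all earlier defects, depend neither on its test queries nor on the coins $r$. If both test queries equal the first coordinate of disagreement and $r_j=1$, then $\phi_j=1$.

Let $\tau$ be the time of the last defect in $[1,t]$, with $\tau=0$ if there is none. Put $\delta_0=P(\tau\ge1)$.

*Step 2: Defects gain little on $\mathcal N$.* Put $\hat\sigma=\sigma^2_0+a_1+\dots+a_t$. Let $\chi$ be the table that Agent 3 would have at time $t$ if the penalties at times $2,\dots,t$ were suppressed. If $\tau=0$, no audit fails in $[1,t]$, and so $\sigma^1_t=\hat\sigma$ and $\sigma^3_t=\chi$.

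Fix all noise except $a_{[1,t]}$ and the queries at time $t$. This fixes $\mathcal N$ and the erasure pattern used in $\chi$. On $\mathcal N$, some $a_j$ with $0<j<t$ is erased, so $\chi+\hat\sigma$ is uniform. The probability that $q^1_t$ is a live coordinate where these two vectors differ is then $1/(2m)$. Therefore
$$E[\psi_t;\mathcal N]\ge\frac{P(\mathcal N)}{2m}-P(\mathcal N,\ \tau\ge1)\ge\frac{P(\mathcal N)}{2m}-Tp_1\delta_0.\tag{5}$$
The last inequality holds because $\tau$ does not depend on the $v_j$.

*Step 3: A late defect is penalized.* The time $\tau$ is not a stopping time, so we compare it with an independent copy. Run Agents 1 and 2 again with the same increments and marks, but with independent new queries. Denote the resulting objects by $\tilde\sigma^i_j$ and $\tilde\tau$. Given $(a,\xi)$, the variables $\tau$ and $\tilde\tau$ are independent and identically distributed. By symmetry,
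$$P\big(\tau\ge\max\{\tilde\tau,1\}\big)\ge\delta_0/2.$$

Condition on $(a,\xi)$ and the new queries. Consider the first real defect at a time $j\ge\max\{\tilde\tau,1\}$. By Step 1, given which defect this is, $\phi_jr_{j+1}=1$ has probability at least $\rho^2/\ell^2$. None of these variables depends on the $v_j$. Hence the event
$$\mathcal E=\mathcal N^c\cap\big\{\phi_jr_{j+1}=1\text{ for some }j\text{ with }\max\{\tilde\tau,1\}\le j\le t\big\}$$
satisfies
$$P(\mathcal E)\ge(1-Tp_1)\frac{\rho^2\delta_0}{2\ell^2}\ge\frac{\rho^2\delta_0}{4\ell^2}.\tag{6}$$

*Step 4: Agent 3 cannot recover from that penalty.* Suppose that $\mathcal E$ occurs and $\phi_t=0$. Then the last penalty in $[1,t]$ occurs at some time $j>\tilde\tau$. The copy has no defect in $[j,t]$, so
$$\tilde\sigma^2_t=\tilde\sigma^2_{j-1}+a_j+\dots+a_t.$$
Moreover $\sigma^3_t=\chi_j$, where $\chi_j$ is the table that Agent 3 computes from the actual marks and queries and the sequence $(b_{[0,j-1]},*,a_{[j+1,t]})$.

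For each fixed $j$, the increment $a_j$ is independent of $(\chi_j,\tilde\sigma^2_{j-1},a_{[j+1,t]})$. So $\chi_j=\tilde\sigma^2_{j-1}+a_j+\dots+a_t$ has probability $2^{-k}$. A union bound over $j$ and (2) give
$$P(\mathcal E,\ \phi_t=0,\ \sigma^3_t=\tilde\sigma^2_t)\le\epsilon.$$
Consequently,
$$P(\mathcal E)\le\epsilon+E\phi_t+P(\mathcal N^c,\ \sigma^3_t\ne\sigma^1_t)+P(\sigma^1_t\ne\tilde\sigma^2_t).$$

The third term is at most $\ell\,E[\psi_t;\mathcal N^c]$, because $q^1_t$ is independent of $(1_{\mathcal N},\sigma^1_t,\sigma^3_t)$. The pair $(\sigma^1_t,\tilde\sigma^2_t)$ has the same law as $(\sigma^1_t,\sigma^2_t)$. By Step 1, the fourth term is thus at most $\ell^2\rho^{-1}E\phi_t$. Together with (6), this yields
$$E\phi_t+E[\psi_t;\mathcal N^c]\ge\frac{\rho}{2\ell^2}\big(P(\mathcal E)-\epsilon\big)\ge\frac{\rho^3\delta_0}{8\ell^4}-\epsilon.\tag{7}$$
Adding (5) and (7) and using (2) proves (4). ∎

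## III. Lower Bounds for Learning and for Approximation of the CDIS

### A. Proof of Theorem I.2

Take $D=\lfloor d/(m\log A)\rfloor$, so that $D\ge1$ and $D\gtrsim d/\Lambda$. The models with full keys form a family of size $A^{mD}\le e^d$. Choose the key uniformly at random.

Let a learner use $n$ steps, and then run its output policy for $n_1$ steps from a fresh start. We regard both stages as one experiment. Its transcript includes all actions and all of the variables $a_t,q^1_t,q^2_t,\xi_t,r_t,e_t$ in the description of Lemma II.1. Measurements and costs are functions of this transcript, and these functions do not involve the key.

Fix a time $t$ of the second stage with $m\le t<n_1$, and fix $\xi\in[D]$. Condition on $\xi_{t-m}=\xi$ and on all key words other than $s(\xi)$. For $w\in\mathbb U^m\cup\{\bot\}$, let $P_w$ be the law of the transcript when $s(\xi)=w$.

For $w\in\mathbb U^m$, let $Z_w$ count the lock times whose opening mark is $\xi$ and whose action word is $w$. The conditional laws under $P_\bot$ and $P_w$ differ only at these times, where the fault probabilities are $p_1$ and $p_0$. The chain rule for relative entropy gives
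$$\mathrm{KL}(P_\bot\|P_w)\le\frac{\eta^2}{p_0(1-p_0)}E_\bot Z_w\le\frac{2\eta^2}{p_0}E_\bot Z_w.$$
Each occurrence of the mark $\xi$ opens at most one lock window, so $\sum_wE_\bot Z_w\le(n+n_1)/D+1$. By the inequalities of Pinsker and Jensen,
$$A^{-m}\sum_{w\in\mathbb U^m}P_w\big(\mathbf u_{[t-m,t-1]}=w\big)\le\zeta:=A^{-m}+\sqrt{\frac{\eta^2}{p_0A^m}\Big(\frac{n+n_1}D+1\Big)}.$$
Removing the conditioning, each time of the second stage is a hit with probability at most $\zeta$.

Apply Lemma II.3 for $t<n_1$, and use $\beta^{n_1}\le\epsilon$ for the remaining times. This gives
$$EJ_{M_s}(\hat\gamma)\ge\bar J_K-2\epsilon-T\eta\zeta,\qquad\text{where }T\eta\lesssim\Lambda^5\epsilon.$$
If $\zeta\le\Lambda^{-5}$, Lemma II.2 shows that the expected loss is at least $(\Lambda/C-C)\epsilon>\epsilon$. A successful learner therefore has $\zeta>\Lambda^{-5}$.

By the choice of parameters,
$$\frac{\eta^2}{p_0}\lesssim\frac{\Lambda^{18}\epsilon^2}L,\qquad A^{-m}=\rho^{\alpha m}\lesssim\Lambda^{4\alpha}\Big(\frac\epsilon L\Big)^\alpha=\Lambda^{4\alpha}e^{-\alpha\Lambda}.$$
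By (1), $n_1+1\le3\Lambda L/\epsilon^2$. So the terms of $\zeta$ that do not involve $n$ contribute at most $\Lambda^Ce^{-\alpha\Lambda/2}\le\Lambda^{-5}/2$. Success thus requires
$$n\ge\frac{Dp_0A^m}{4\Lambda^{10}\eta^2}\gtrsim\Lambda^{-29-4\alpha}\,d\,L^{1+\alpha}\epsilon^{-2-\alpha}.\qquad∎$$

### B. Proof of Corollary I.4

Take $H=K$, $\epsilon=1/K$, $D=1$ and $s\equiv\bot$. Sharing with period $K$ and never sharing both give $L=K$ and $\Lambda=2\log K$. They therefore lead to the same model $M$, and (1) holds for large $K$. Lemmas II.2 and II.3 give
$$J^*_{M,\infty}-J^*_{M,K}\ge\bar J_\infty-\bar J_K-2/K.$$

For every $t$, the event $\mathcal N_t$ without sharing contains the event $\mathcal N_t$ with period $K$. For $K\le t<2K$, their difference contains the event that $(0,t)$ has exactly one nominal fault and that this fault precedes $K$.

Each positive time is exposed with probability at least $1/(2m)$, and $2Kp_1\le1/2$. The latter event therefore has probability at least $(K-1)p_0/(4m)$. Summing over $K\le t<2K$ gives $\bar J_\infty-\bar J_K\gtrsim Kp_0/m^2\asymp\Lambda^{-12}$, which dominates $2/K$. ∎

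## IV. Learning by Uniform Exploration: A Matching Upper Bound

We return to general models, and the parameters of Section II are no longer in force. By Assumption I.1, each transition can be generated by first tossing an independent coin. With probability $1-\rho$ there is a *reset*, and the new state is drawn from $\mu$. Otherwise it is drawn from a residual kernel. Resets are not observed.

Round each cost at random to a bit $\hat c_t$ with the same mean. A *history* is a word whose letters are triples $(\mathbf y,\mathbf u,\hat c)$. Policies ignore the cost bits.

For a model and a policy $\gamma$, let $W(h,x)\in[0,H]$ be the unnormalized discounted cost of continuing $\gamma$ after the history $h$, when the current state is $x$. Put $W(h)=\int W(h,x)\mu(dx)$. These quantities are defined even for histories of probability zero.

### A. Optimal policies with bounded continuation costs

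**Lemma IV.1.** Every model has an optimal policy for which $\sup_hW(h)-\inf_hW(h)\le B$, where $1\le B\le H$ and $B\lesssim L$.

**Proof.** The measurement and action sets are finite, so an optimal policy exists by compactness. If $K\ge H$, take $B=H$.

Otherwise use the common information dynamic program [2], [3]. Its state is the law of $x_t$ given the shared data at a multiple of $K$. Its action is one of finitely many lists of local rules for the next period. A policy that minimizes in its Bellman equation is optimal from every initial law. Use such a policy, and restart the predictor at $\mu$ after any block of data that has probability zero.

For every $h$ whose length is a multiple of $K$, the continuation after $h$ is then optimal for some law $\pi_h\ge(1-\rho)\mu$. Let $\overline W$ and $\underline W$ be the supremum and infimum of $W(h)$ over these histories. Each such continuation is itself an admissible policy, so $\underline W=W(\emptyset)$.

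From any history and state, let $\tau$ be the delay until the first later multiple of $K$ at which a reset occurs. Then $E\tau\le2K$. The cost before that time lies in $[0,\tau]$, and $(1-\beta^\tau)H\le\tau$. Hence, for all $h$ and $x$,
$$\underline W-2K\le W(h,x)\le\overline W+2K.\tag{8}$$

For $h$ of length divisible by $K$, optimality under $\pi_h$ gives $\int W(h,x)\pi_h(dx)\le\int W(\emptyset,x)\pi_h(dx)$. By (8),
$$(1-\rho)W(h)+\rho(\underline W-2K)\le(1-\rho)\underline W+\rho(\overline W+2K).$$
Taking the supremum over $h$ yields $(1-2\rho)(\overline W-\underline W)\le4\rho K$. Together with (8) and $0\le W\le H$, this proves the lemma. ∎

The next result shows that short experiments determine the cost of such a policy, however long its memory. Its proof is in the Appendix.

**Proposition IV.2.** Let $P_m$ and $P'_m$ be the laws of the first $m\ge1$ letters in models $M$ and $M'$ under independent uniform actions. Put
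$$\kappa=A^m\sum_z\Big(\sqrt{P_m(z)}-\sqrt{P'_m(z)}\Big)^2.$$
If $\gamma$ is the policy of Lemma IV.1 for $M'$, then
$$|J_M(\gamma)-J_{M'}(\gamma)|\lesssim m^9\big(\sqrt{L\kappa}+L\kappa+L\rho^m\big).$$

### B. Proof of Theorem I.3

The learner runs $R$ episodes of length $m$ with uniform actions. It selects a model $M'$ and outputs the policy $\hat\gamma$ of Lemma IV.1 for $M'$. Let $\gamma^*$ be the corresponding policy for the true model $M$. Since $J_{M'}(\hat\gamma)\le J_{M'}(\gamma^*)$, applying Proposition IV.2 in both directions gives
$$J_M(\hat\gamma)-J^*_{M,K}\le Cm^9\big(\sqrt{L\kappa}+L\kappa+L\rho^m\big).\tag{9}$$
Choose the least $m\ge1$ for which $Cm^9L\rho^m\le\epsilon/4$. Then $m\lesssim\Lambda$ and $A^m\le\Lambda^C(L/\epsilon)^\alpha$.

For a finite family, select $M'$ by maximum likelihood. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $M'$ has likelihood at least that of $M$ with probability at most
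$$\Big(\sum_z\sqrt{P_m(z)P'_m(z)}\Big)^R\le\exp\Big(-\frac{R\kappa}{2A^m}\Big).$$
By a union bound, the selected model satisfies $\kappa\le2A^m(d+\log(2/\epsilon))/R$ with probability at least $1-\epsilon/2$. For $R=\lceil\Lambda^CdA^mL/\epsilon^2\rceil$, the right side of (9) is then at most $\epsilon/2$. The learner succeeds in $mR$ steps, which proves the first claim.

For the family of all models, let $\hat P$ be the empirical law of the episodes. There are $(2A|\mathbb Y|)^m$ possible words, so
$$E\sum_z\big(\sqrt{\hat P(z)}-\sqrt{P_m(z)}\big)^2\le\sum_{z:P_m(z)>0}\frac{\operatorname{Var}\hat P(z)}{P_m(z)}\le\frac{(2A|\mathbb Y|)^m}R.$$
Select $M'$ to minimize $\|\sqrt{\hat P}-\sqrt{P'_m}\|_2$ to within $R^{-1/2}$. The triangle inequality gives $E\kappa\lesssim A^m(2A|\mathbb Y|)^m/R$. Taking expectations in (9) and using $m\lesssim\Lambda$ proves the second claim. ∎

## V. Conclusion

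Predictor stability justifies a finite window of common information, but it does not make learning insensitive to the sharing period. Under Assumption I.1, with at least three active agents and in the range of Theorem I.2, the minimax sample complexity is $dL^{1+\alpha}\epsilon^{-2-\alpha}$ up to logarithmic factors. The factor $L$ appears because an error can persist in the agents' memories for a whole period. The factor $L^\alpha$ appears because this persistence makes longer action words worth learning.

Our lower bound does not cover two agents, measurement sets of fixed size, or the Hilbert metric assumption of [1]. Our upper bound uses restarts and a minorization by the initial law, and we do not claim it for every model satisfying the Dobrushin condition of [1].

## VI. Appendix

### A. Proof of Proposition IV.2

*Step 1: A renewal identity.* For a nonempty word $z$, apply the actions of $z$ to $M$ in open loop. Let $G(z)$ be the probability of observing $z$ and having a reset at time $|z|$. Let $F(z)$ be the probability that, in addition, this is the first reset. Set $G(\emptyset)=1$ and $F(\emptyset)=0$. Define $G'$ and $F'$ from $M'$ in the same way.

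Multiply functions on words by $(fg)(z)=\sum_{z=z_1z_2}f(z_1)g(z_2)$. The unit $1$ is the indicator of the empty word. Splitting at the first or the last renewal gives $G=1+FG$ and $G'=1+G'F'$. Hence
$$F-F'=(1-F)(G-G')(1-F').$$
Since $|1-F|\le G$ and $|1-F'|\le G'$ pointwise,
$$|F-F'|(z)\le\sum_{z=z_1z_2z_3}G(z_1)\,|G-G'|(z_2)\,G'(z_3).\tag{10}$$
We also have $G(z_1)G(z_2)G(z_3)\le G(z_1z_2z_3)$.

Write $\sum^h$ for a sum over the words whose actions agree with $\gamma$ after the history $h$. Put $\Psi(z)=(\sqrt{G(z)}-\sqrt{G'(z)})^2$. For every $h$ and every $n\le m$,
$$\sum\nolimits^h_{|z|=n}G(z)\le1,\qquad\sum\nolimits^h_{|z|=n}G'(z)\le1,\qquad\sum\nolimits^h_{|z|=n}\Psi(z)\le\kappa.\tag{11}$$
The last bound holds because $G=(1-\rho)A^nP_n$ on words of length $n\ge1$, and taking marginals does not increase Hellinger distance.

*Step 2: The error in one cycle.* Let $W$ and $B$ be as in Lemma IV.1 for $M'$. Define
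$$g_h(z)=\sum_{i<|z|}\beta^i\hat c_i+\beta^{|z|}W(hz)-W(h),\qquad\Delta(h)=\sum\nolimits^hF(z)g_h(z).$$
Conditioning on the first reset in $M'$ shows that $\sum^hF'(z)g_h(z)=0$. Since $0\le W\le H$,
$$\big|g_h(z)-\big(W(hz)-W(h)\big)\big|\le|z|,\qquad|g_h(z)|\le B+|z|.\tag{12}$$
In the sum $\Delta(h)=\sum^h(F-F')(z)g_h(z)$, the words longer than $m$ therefore contribute at most $C(B+m)\rho^m$.

For the other words, use (10) and fix the lengths of $z_1,z_2,z_3$. There are at most $(m+1)^3$ choices. By Cauchy–Schwarz and (11), each choice contributes at most
$$\sqrt\kappa\,\Big(\sum\nolimits^hG(z_1)\big(\sqrt{G(z_2)}+\sqrt{G'(z_2)}\big)^2G'(z_3)\,g_h(z)^2\Big)^{1/2}.$$
Pointwise, $(\sqrt G+\sqrt{G'})^2\le8G+2\Psi$ and $G'\le2G+2\Psi$. So the product of the two middle factors is at most
$$16G(z_2)G(z_3)+16G(z_2)\Psi(z_3)+2\Psi(z_2)G'(z_3).$$

Put $S(h)=\sum^h_{|z|\le m}G(z)g_h(z)^2$. By (11) and (12), the sum in parentheses is at most $16S(h)+18\kappa(B+m)^2$. We conclude that
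$$|\Delta(h)|\lesssim m^3\sqrt{\kappa S(h)}+m^4B\kappa+mB\rho^m.\tag{13}$$

*Step 3: Total variance.* Run $\gamma$ in $M$. Let $t_0=0$, let $t_1<t_2<\cdots$ be the reset times, and let $h_j$ be the history before $t_j$. Write
$$W_j=W(h_j),\qquad\langle X_j\rangle=(1-\beta)E\sum_j\beta^{t_j}X_j,\qquad\bar\Delta=\langle|\Delta(h_j)|\rangle.$$
Then $\langle1\rangle\le1$ and $\bar\Delta<\infty$. Telescoping gives
$$|J_M(\gamma)-J_{M'}(\gamma)|=|\langle\Delta(h_j)\rangle|\le\bar\Delta.$$

We claim that
$$\langle S(h_j)\rangle\lesssim m^3B(1+\bar\Delta).\tag{14}$$
If $H\le2m$, then $B\le2m$ and (12) gives $S\le9m^3$. So assume $H>2m$, which implies $\beta^m\ge1/2$.

The quantity $S(h_j)$ is the conditional expectation of a sum of terms $g_{h_j}^2$, one for each $j'>j$ with $t_{j'}\le t_j+m$. There are at most $m$ such terms. By (12), each is at most
$$2m^2+2m\sum_{i=j}^{j'-1}(W_{i+1}-W_i)^2.$$
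A given index $i$ arises from at most $m$ indices $j$, and each of them has $\beta^{t_j}\le2\beta^{t_i}$. Therefore
$$\langle S(h_j)\rangle\le2m^3+4m^3\big\langle(W_{j+1}-W_j)^2\big\rangle.$$

Let $V_j=W_j-\inf_hW(h)\in[0,B]$. Then
$$(W_{j+1}-W_j)^2=V_{j+1}^2-V_j^2-2V_j(W_{j+1}-W_j).$$
Summation by parts gives $\langle V_{j+1}^2-V_j^2\rangle\le(1-\beta)B^2\le B$. The mean cycle length is at most $2$. By (12), the conditional mean of $W_{j+1}-W_j$ thus has absolute value at most $|\Delta(h_j)|+2$. Hence $\langle(W_{j+1}-W_j)^2\rangle\le5B+2B\bar\Delta$, which proves (14).

Finally, average (13), and use Jensen's inequality and (14):
$$\bar\Delta\lesssim m^{9/2}\sqrt{B\kappa(1+\bar\Delta)}+m^4B\kappa+mB\rho^m.$$
Absorbing the term in $\sqrt{\bar\Delta}$ into the left side gives $\bar\Delta\lesssim m^9(\sqrt{B\kappa}+B\kappa+B\rho^m)$. Since $B\lesssim L$, the proposition follows. ∎
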